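\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\sline}{\mathsf l}
\newcommand{\bline}{\mathsf L}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\codim}{codim}

\title{Polylogarithmic exponents for list-recovery of linear codes\\ from erasures in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-recovery from erasures, a $\rho$ fraction of the coordinates is erased, each remaining coordinate comes with $\ell$ candidate symbols, and fewer than $L$ codewords should be consistent with this data. Over $\F_q$ the capacity is $(1-\rho)(1-\log_q\ell)$. Guruswami, Li, Mosheiff, Resch, Silas and Wootters showed that if $\F_\ell$ is a proper subfield of $\F_q$, then a random linear code at a small gap $\eps$ to capacity needs $L\ge \ell^{\Omega(1/\eps)}$. They asked what happens over prime fields. The bound $L=O(1/\eps)$ has since been proved for each fixed prime field, but with a constant that is exponential in $\ell$.

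We study the regime in which $\eps$ is fixed while $\ell$ and $q$ are large. For every fixed $\gamma>0$ and $\rho<1$, and all large block lengths, we prove the following.
\begin{itemize}
\item If $\F_q$ has sufficiently large characteristic $p$, $\ell\le p^{1-\gamma}$ and $q\ge(1/\eps)^{C/\eps}$ for a constant $C=C(\gamma)$, then a random linear code at gap $\eps$ has $L\le q^{O(\log^4(1/\eps))}$ with high probability.
\item If $q^\gamma\le\ell\le\min(p,q^{1-\gamma})$, $\eps$ is small and $q$ is large in terms of $\eps$, then \emph{every} linear code at gap $\eps$ has $L\ge q^{\Omega(\log(1/\eps))}$.
\end{itemize}
Thus, over large prime fields of size about $\ell^t$ with $t>1$ fixed, the best exponent $\log_qL$ achievable by linear codes is $(\log(1/\eps))^{\Theta(1)}$. Random linear codes lie in this range, whereas the presence of the subfield $\F_\ell$ forces their exponent up to $\Omega(1/\eps)$. The upper bound comes from a sum-product projection theorem in which the dimension may grow with $q$.
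\end{abstract}

\section{Introduction}

List-recovery asks how many codewords can be consistent with a short list of candidates for each symbol. A code $\cC\subseteq\F_q^n$ is \emph{$(1-\rho,\ell,L)$-list-recoverable from erasures} if
\[
|\cC\cap(S_1\times\dots\times S_n)|<L
\]
for all $S_1,\dots,S_n\subseteq \F_q$ such that $|S_i|\le\ell$ for at least $(1-\rho)n$ indices $i$. The case $\rho=0$ is zero-error list-recovery. The capacity for this problem is $R^*=(1-\rho)(1-\log_q\ell)$, and a completely random code of rate $R^*-\eps$ achieves $L=O(\ell/\eps)$ (see \cite[Theorem 2.4]{DMRR}).

\paragraph{The role of subfields.}
Linear codes can be much worse. Let $\ell$ be a prime power, let $q=\ell^t$ for an integer $t\ge2$, and let $\eps\le(1-\rho)/(20t)$. Guruswami, Li, Mosheiff, Resch, Silas and Wootters \cite{GLM} proved that a random linear code of rate $R^*-\eps$ then needs $L\ge\ell^{(1-\rho)/(20\eps)}$. Their input lists are dilates of $\F_\ell$. They asked whether such a bound persists over prime fields, and suggested that prime fields might be better in general.

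\paragraph{The exponent of the list size.}
The bound $\ell^{\Omega(1/\eps)}$ says two things. For a fixed field, $L$ is exponential in $1/\eps$. For a fixed gap, $L$ grows with $\ell$ at least like a polynomial of degree $\Omega(1/\eps)$. Doron, Mosheiff, Resch and Ribeiro \cite{DMRR} showed that the first statement fails over prime fields, by proving $L\le q^{O(\ell\log q)}/\eps$. This does not bear on the second statement, which is our subject. We think of $\eps$ as fixed, let $\ell$ and $q$ grow polynomially in each other, and ask for the \emph{exponent} $\log_qL$. The block length is always large compared with all other parameters.

\subsection{Contributions}

Below, $p$ is the characteristic of $\F_q$, the numbers $\gamma>0$ and $\rho<1$ are fixed, and codes have rate $R^*-\eps$.

\begin{enumerate}
\item[(1)] \textbf{A polylogarithmic exponent for random linear codes.} If $p$ is large, $\ell\le p^{1-\gamma}$ and $q\ge(1/\eps)^{C/\eps}$, then a random linear code has $L\le q^{O(\log^4(1/\eps))}$ with high probability (Theorem~\ref{thm:upper}). In particular, the lower bound of \cite{GLM} fails over large prime fields, by an almost exponential margin in the exponent. The hypothesis $\ell\le p^{1-\gamma}$ cannot be relaxed to $\ell\le p$, since \cite{GLM} applies with $\ell=p$ and $q=p^2$.

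\item[(2)] \textbf{A logarithmic lower bound for every linear code.} If $q^\gamma\le\ell\le\min(p,q^{1-\gamma})$, $\eps$ is small and $q$ is large in terms of $\eps$, then every linear code has $L\ge q^{\Omega(\log(1/\eps))}$ (Theorem~\ref{thm:lower}). So even over prime fields of size about $\ell^t$, linear codes cannot achieve $L\le f(\eps)\,\ell^{O(1)}$ for any function $f$. Together, (1) and (2) determine the best exponent for linear codes over such fields up to a fixed power.

\item[(3)] \textbf{A projection theorem in growing dimension.} Under the conditions of (1), let $v$ be a random linear functional on a space of dimension at most $q^2$. Suppose that its restriction to every subspace has $q$-ary entropy at least $\log_q\ell+\eps$ per dimension. If $v$ always takes at most $\ell$ values on a set $B$, then $|B|\le q^{O(\log^4(1/\eps))}$ (Theorem~\ref{thm:proj}).
\end{enumerate}

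\subsection{Overview of techniques}

\paragraph{Lower bounds.}
Suppose that our input lists are generalized arithmetic progressions of size $\ell q^{-s}$, with $s$ larger than $\eps$. If we lift the constraints on a block containing an $O(s)$ fraction of the coordinates, the pigeonhole principle supplies new codewords. We do this for $\Omega(1/s)$ disjoint blocks and take integer combinations. This multiplies the number of codewords by $q^{\Omega(1)}$, and each input list by only $q^{s/2}$. We can halve $s$ about $\log(1/\eps)$ times.

\paragraph{Upper bounds.}
Following \cite{MRRSW}, and as proposed in \cite{GLM}, we view a random coordinate as a linear functional $v$ on a bad list $B$. We must find a subspace on which $v$ has low entropy.

A natural way to describe $v$ is by \emph{collisions}: differences $x-x'$ of points of $B$ with $v(x)=v(x')$. A random pair collides with probability at least $1/\ell$, so each collision reveals one dimension of $\ker v$ at a cost of about $\log\ell$. However, the collisions may span only a subspace $N$ of large codimension $m$, and the remaining $m$ dimensions cost $\log q$ each. The subfield example exploits exactly this surcharge.

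We pay for the surcharge in one of two ways. Sometimes it forces a fairly dense subset of $B$ to have smaller images under $v$. Passing to that subset enlarges the effective gap, and the gap can double only $O(\log(1/\eps))$ times.

Otherwise we use the characteristic. As collisions are revealed, we enlarge their span to a \emph{closure}, which depends only on the point set and the collisions. A sum-product argument shows that dividing by one collision removes little of the entropy of a random point. Since this entropy is eventually exhausted, much of it must be removed by taking closures. The closures therefore supply many new directions at no cost. Collisions along these directions are cheaper than usual, and the savings cover the surcharge.

\subsection{Related work}

\paragraph{Existing upper bounds for random linear codes.}
The argument of Zyablov and Pinsker \cite{ZP} gives $L\le q^{O(\ell/\eps)}$. Rudra and Wootters \cite{RW} obtained bounds that are quasi-polynomial in $\ell$, again with a factor $1/\eps$ in the exponent. Brakensiek, Chen, Dhar and Zhang \cite{BCDZ} proved $L\le\ell^{O(1/\eps)}$ at constant rate, even with errors, over very large fields. The required field size has since been lowered to $\ell^{O(1/\eps^2)}$ (see \cite[Table 2]{BCC}). Hair and Sahai \cite{HS} obtained $L=O(\ell)$ for codes of fixed dimension over huge prime fields. Near capacity with $q=\ell^{O(1)}$, every earlier bound we know of has an exponent that is at least of order $1/\eps$ or that grows with $\ell$.

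\paragraph{Existing lower bounds for all linear codes.}
Building on \cite{CZ,LMS}, Li and Shagrithaya \cite{LS} proved $L\ge\ell^{\Omega(R/\tau)}$, where $\tau$ is the gap to the Singleton bound. In zero-error list-recovery $\tau\ge\log_q\ell$, so this bound never exceeds $q^{O(1)}$. Our construction iterates their idea of assigning codewords to disjoint blocks. Sums of arithmetic progressions were used as bad lists by Lund and Potukuchi \cite{LP}.

\paragraph{Projections and sum-product estimates.}
Projection theorems over finite fields, such as \cite{Chen,BG,Rose} and the sharp planar estimate of Lewko \cite{Lewko}, concern a fixed dimension. The dimension of a bad list may grow with $q$. Sum-product estimates were used to build linear condensers in \cite{BKSSW}. We also borrow three ideas: counting subspaces by spanning them with random samples \cite{KKS}, extremal subspaces as in proofs of Brascamp--Lieb inequalities (see \cite{BCDZ}), and splitting entropic doubling along a flag \cite{GMT}.

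\subsection{Discussion and open problems}

\begin{itemize}
\item Our bounds on the exponent are $\Omega(\log(1/\eps))$ and $O(\log^4(1/\eps))$. We expect the lower bound to be the truth.
\item Our upper bound covers erasures but not errors, because the closure operation needs the whole list to have a small image.
\item Over prime fields, our upper bound requires $\eps$ to be at least of order $\log\log q/\log q$. Can the constant in \cite{DMRR} be made quasi-polynomial in $q$ for smaller $\eps$?
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and cited results. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:upper} the upper bound. A one-dimensional sum-product lemma is deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
From now on, $\log$ and the entropy $H$ are to base $q$ unless stated otherwise, and $\ln$ is the natural logarithm. Vector spaces are finite and over $\F_q$, lines are affine, and the dimension of a set is its affine dimension. For a set $S$ and a subspace $U$, we write $S/U$ for the set of cosets of $U$ that meet $S$. For a random vector $X$, we regard $X+U$ as a random coset. We use Gibbs' inequality: $H(X)\le\E\log(1/\cQ(X))$ for every distribution $\cQ$. A \emph{random linear code} of rate $R$ is the kernel of a uniformly random $\lceil(1-R)n\rceil\times n$ matrix.

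\paragraph{Tools from additive combinatorics.}
We use three standard facts about finite subsets of an abelian group \cite{TV}.
\begin{itemize}
\item \emph{Ruzsa's triangle inequality:} $|A-A'|\,|P|\le|A-P|\,|P-A'|$.
\item \emph{Pl\"unnecke--Ruzsa:} if $|S-S|\le K|S|$, then $|S+S-S-S|\le K^4|S|$.
\item \emph{Balog--Szemer\'edi--Gowers:} let $\mathsf E(S)$ count the solutions of $s_1+s_2=s_3+s_4$ in $S$. If $\mathsf E(S)\ge|S|^3/K$ with $K\ge2$, then some $A\subseteq S$ has $|A|\ge K^{-O(1)}|S|$ and $|A-A|\le K^{O(1)}|S|$.
\end{itemize}

The \emph{Ruzsa distance}, for which entropies are measured in nats, is
\[
d(X,Y)=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),
\]
where $X',Y'$ are independent copies of $X,Y$. It depends only on the two laws, is symmetric, satisfies the triangle inequality, and is at least $\frac12|H(X)-H(Y)|$. Let $U_S$ be uniform on $S$.

\begin{theorem}[{Green, Manners and Tao \cite[Propositions 1.2 and 1.3]{GMT}}]\label{thm:gmt}
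There is an absolute constant $c_0>0$ such that the following hold for every finitely supported $X$ in an abelian group, with $d=d(X,X)$.
\begin{enumerate}
\item[(a)] Some finite set $S$ has $d(U_S,X)\le6d+\ln2$ and $|S-S|\le4e^{12d}|S|$.
\item[(b)] If $d\le c_0$, then some finite subgroup $G$ has $d(X,U_G)\le12d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{Stevens and de Zeeuw \cite[Theorem 4]{SdZ}}]\label{thm:sdz}
Let $A,B\subseteq\F_q$ have sizes $a\le b$. Suppose that $ab^2\le n^3$ and $an\le cp^2$, for a suitable absolute constant $c>0$. Then $n$ lines have $O(a^{3/4}b^{1/2}n^{3/4}+n)$ incidences with $A\times B$.
\end{theorem}

\section{Lower bounds for all linear codes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,\frac12]$, $\rho\in[0,1)$ and $0<\eps\le(1-\rho)\gamma/4$. Let $q$ be a power of a prime $p$, sufficiently large in terms of these parameters. Let $\ell\le p$, and suppose that $\alpha=\log_q\ell$ lies in $[\gamma,1-\gamma]$. For all sufficiently large $n$, no linear code $\cC\subseteq\F_q^n$ of rate $R\ge(1-\rho)(1-\alpha)-\eps$ is $(1-\rho,\ell,L)$-list-recoverable from erasures with
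\[
\log_q L\le\frac{1-\alpha}{50}\,\log_2\frac{(1-\rho)\gamma}{4\eps}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

A \emph{progression of rank $r$} is a set $P=\{\sum_{i\le r}a_ig_i: a_i\in\mathbb Z,\ |a_i|\le h_i\}\subseteq\F_q$, where the $h_i$ are nonnegative integers. Its $K$-fold sumset $KP$ is a progression of rank $r$, and is covered by $K^r$ translates of $P$.

If $|P|\le s\le p$, we can \emph{pad} $P$ to a progression of rank $r+1$ whose size lies in $[s/3,s]$. Indeed, $|P+\{-h,\dots,h\}|$ at most triples when $h$ increases by one, and it is eventually at least $p$.

Erase $\lfloor\rho n\rfloor$ coordinates, and put $s_j=2^{-j}\gamma/4$ and $r_j=3^j$. Before stage $j$ we have a set $B\subseteq\cC$. For each unerased coordinate $i$ we also have a progression $P_i$ of rank at most $r_j$, which contains $c_i$ for all $c\in B$ and satisfies
\[
q^{\alpha-s_j}/3\le|P_i|\le q^{\alpha-s_j}.
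\]
Initially $B=\{0\}$, and each $P_i$ is obtained by padding $\{0\}$. We perform stage $j=0,1,\dots$ as long as $(1-\rho)s_j\ge\eps$.

In stage $j$, split the unerased coordinates into $b=\lfloor(1-\alpha)/(4s_j)\rfloor\ge(1-\alpha)/(8s_j)$ nearly equal blocks. For each block, consider the box whose $i$th side is $\F_q$ if $i$ is erased or in the block, and is $P_i$ otherwise. The logarithm of its size, divided by $n$, is at least
\[
\rho+(1-\rho)\Big(\alpha-s_j-\log3+\frac{1-\alpha}b\Big)-o(1)\ \ge\ \rho+(1-\rho)(\alpha+2s_j)\ \ge\ 1-R+\eps.
\]
So some coset of $\cC$ contains $q^{\eps n}$ points of the box. Their differences give $q^{\eps n}$ codewords $c$ with $c_i\in2P_i$ at every unerased $i$ outside the block. Choose $r_j$ such codewords for each block. Since $n$ is large, we can keep all codewords chosen in all stages linearly independent.

Let $M=\lfloor q^{s_j/(5r_j)}\rfloor\le p$. Add to the elements of $B$ all combinations of the new codewords with coefficients in $\{0,\dots,M-1\}$. For large $q$, this multiplies $|B|$ by $M^{br_j}\ge q^{(1-\alpha)/50}$. The $i$th coordinates of the new set lie in
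\[
(2br_jM+1)P_i+\sum_c\{-M,\dots,M\}\cdot c_i,
\]
where $c$ runs over the $r_j$ codewords of the block containing $i$. This progression has rank at most $2r_j$. For large $q$, its size is at most $(9br_jM^2)^{r_j}|P_i|\le q^{\alpha-s_{j+1}}$. Padding restores the invariant.

There are at least $\log_2\frac{(1-\rho)\gamma}{4\eps}$ stages, and $|P_i|\le\ell$ throughout. \qed

\section{Upper bounds for random linear codes in large characteristic}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\eps\in(0,\frac12]$ and $\rho\in[0,1)$. Let $q$ be a power of a prime $p$, and let $\ell$ be a positive integer, such that
\begin{equation}\label{eq:params}
p\ge C,\qquad \ell\le p^{1-\gamma},\qquad q\ge(1/\eps)^{C/\eps}.
\end{equation}
Then a random linear code in $\F_q^n$ of rate $R=(1-\rho)(1-\log_q\ell)-\eps>0$ is $(1-\rho,\ell,q^{C\ln^4(1/\eps)})$-list-recoverable from erasures with probability $1-q^{-\eps n/2+o(n)}$.
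\end{theorem}

In this section and the appendix, implied constants depend only on $\gamma$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We deduce the theorem from the following statement about projections.

\begin{theorem}\label{thm:proj}
For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for $\eps\in(0,\frac12]$ and $\rho\in[0,1)$ under \eqref{eq:params}. Let $B$ be a subset of a vector space of dimension at most $q^2$, and let $v$ be a random linear functional on this space with $\Pr[\,|v(B)|>\ell\,]\le\rho$. Put $\beta=\rho+(1-\rho)\log\ell+\eps$, and suppose that
\[
H(v|_W)\ge\beta\dim W\qquad\text{for every subspace }W.
\]
Then $|B|<q^{C\ln^4(1/\eps)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, assuming Theorem~\ref{thm:proj}]
Let $v(c)=c_i$ for a uniformly random coordinate $i$. We begin with the first-moment bound of \cite{MRRSW}. At most $q^{nH(\tau)}$ matrices in $\F_q^{n\times r}$ have a given empirical row distribution $\tau$, and there are at most $(n+1)^{q^r}$ such distributions. A matrix of rank $r$ has all its columns in the code $\cC$ with probability at most $q^{-(1-R)nr}$. Hence, with the stated probability,
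\begin{equation}\label{eq:first}
H(v|_W)\ge(1-R-\eps/2)\dim W\quad\text{for all subspaces $W\subseteq\cC$ with $\dim W\le q^2+1$.}
\end{equation}

Assume \eqref{eq:first}, and let $B$ be the set of codewords consistent with some input lists. Then $\Pr[\,|v(B)|>\ell\,]\le\rho$. Suppose that $B$ contains $r+1$ affinely independent points, where $r=q^2+1$, and let $W$ be the span of their differences. When $|v(B)|\le\ell$, we can describe $v|_W$ by $\ell$ field elements and $r+1$ indices in $\{1,\dots,\ell\}$. Thus
\[
H(v|_W)\le(\rho+(1-\rho)\log\ell)\,r+\ell+2,
\]
which contradicts \eqref{eq:first}. So a translate of $B$ lies in a subcode of dimension at most $q^2$. Apply Theorem~\ref{thm:proj} with $\eps/2$ in place of $\eps$, and enlarge $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}}\label{sec:proj}

Decreasing $\eps$ weakens the entropy hypothesis. So, after enlarging $C$, we may assume that $\eps$ is small in terms of $\gamma$. By \eqref{eq:params}, we may absorb any fixed power of $1/\eps$ into $q^{\eps/100}$. Put
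\[
k=\ln(1/\eps),\qquad\zeta=\eps^2,\qquad w=2400k^2,\qquad\Lambda=500\,C_1wk,
\]
where $C_1\ge1$ is a constant chosen in Section~\ref{sec:process}. We will show that $\log|B|\le\Lambda k+3$. This bound is below $1/\eps-1$, and the hypotheses pass to subsets, so we may assume that $\log|B|\le1/\eps$. We may also assume that the space is nonzero, so that $\beta\le1$.

\paragraph{An extremal subset.}
Call $v$ \emph{erased} if $|v(B)|>\ell$. For nonempty $P\subseteq B$, let $\sigma_v(P)=1$ if $v$ is erased, and $\sigma_v(P)=\log|v(P)|$ otherwise. The \emph{gap} of $P$ is
\[
\theta(P)=\beta-\E_v\,\sigma_v(P)\in[\eps,1].
\]
It can only increase when $P$ shrinks. Choose $B'\subseteq B$ to maximize
\[
\log|B'|+\Lambda\ln\theta(B')-\log(1+\dim B').
\]
If $B'$ is a single point, then comparison with $B$ gives $\log|B|\le\Lambda k+3$. So suppose that $D=\dim B'\ge1$, and translate so that $B'$ lies in a subspace $V$ of dimension $D$. We will reach a contradiction by showing that $H(v|_V)<\beta D$. All subspaces and codimensions below are taken in $V$.

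\paragraph{Closed subspaces.}
Let $T\subseteq B'$ be a nonempty set, to be chosen shortly. Let $\mu$ be the uniform measure on $T$, let $X\sim\mu$, and write $H(U)=H(X+U)$. For $\lambda>0$, the function $F_\lambda(U)=H(U)+\lambda\dim U$ is submodular:
\[
F_\lambda(U\cap W)+F_\lambda(U+W)\le F_\lambda(U)+F_\lambda(W).
\]
Call $W$ \emph{$\lambda$-stable} if $F_\lambda(W)\le F_\lambda(W')$ for all $W'\supseteq W$. In that case $F_\lambda(U\cap W)\le F_\lambda(U)$ for every $U$. Two facts follow. An intersection of $\lambda$-stable subspaces is $\lambda$-stable, and a minimizer of $F_\lambda$ of least dimension lies in every $\lambda$-stable subspace.

Call $W$ \emph{thin} if every line in $V/W$ contains at most $2\ell$ points of $T/W$. An intersection of thin subspaces is thin, because a line in $V/(W\cap W')$ maps injectively to $V/W$ or to $V/W'$.

Call $W$ \emph{$\lambda$-closed} if it is $\lambda$-stable and thin. Let $\cl_\lambda(U)$ be the smallest $\lambda$-closed subspace containing $U$, and let $W^\lambda=\cl_\lambda(0)$.

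For a subspace $N$, let $N^\lambda$ be a minimizer of $F_\lambda$ among the subspaces containing $N$, of least dimension. It is $\lambda$-stable. Put
\[
f_N(\lambda)=\max_{U\supseteq N}\big(\codim U-H(U)/\lambda\big)\in[0,D].
\]
The maximum is attained at $N^\lambda$. Using $N^\lambda$ as a competitor at $\lambda/2$ and at $2\lambda$ gives
\begin{equation}\label{eq:tele}
f_N(\lambda)-f_N(\lambda/2)\ \le\ H(N^\lambda)/\lambda\ \le\ 2\big(f_N(2\lambda)-f_N(\lambda)\big).
\end{equation}

Let $\delta=1/((D+1)\ln q)$. The \emph{scales} are the numbers $2\delta,4\delta,\dots,\lambda_{\max}$, ending with the first one that is at least $1/(\zeta D)$. Sums over $\lambda$ run over the scales. We have $\sum_\lambda1/\lambda\le1/\delta$. Since $W^\lambda\supseteq0^\lambda$, \eqref{eq:tele} also gives
\begin{equation}\label{eq:sumH}
\sum_\lambda H(W^\lambda)/\lambda\le2D.
\end{equation}

\paragraph{The choice of $T$.}
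Choose $T$ and a subspace $W$ to minimize
\[
\frac{|T|}{|B'|}\,H(W)+\frac\zeta D\dim W+\frac{|B'\setminus T|}{|B'|},
\]
breaking ties in favor of smaller $\dim W$. Comparison with the pair $(B',V)$ gives $|T|\ge(1-\zeta)|B'|$.

Deleting from $T$ a coset of $W$ of measure $\pi\in(0,1)$ lowers the first term by at least $\frac{|T|}{|B'|}\pi\log(1/\pi)$, and raises the last by $\frac{|T|}{|B'|}\pi$. So every coset of $W$ that meets $T$ has measure at least $1/q$. Moreover, $W$ is a least-dimensional minimizer of $F_{\lambda'}$ for some $\lambda'\ge\zeta/D$. Hence $W\subseteq W^\lambda$ whenever $\lambda\le\zeta/D$.

Call $x\in T$ \emph{$\lambda$-light} if $\mu(x+W^\lambda)<q^{-\Lambda}$, and \emph{$\lambda$-heavy} otherwise. We have just seen that light points occur only at scales $\lambda>\zeta/D$. There are at most $6k$ such scales.

Write $\theta=\theta(T)$. Since $\log(|B'|/|T|)\le4\zeta\delta D$, the maximality of $B'$ gives, for every nonempty $P\subseteq T$,
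\[
\log\frac1{\mu(P)}+4\zeta\delta D\ \ge\ \Lambda\ln\frac{\theta(P)}\theta+\delta\,(D-\dim P).
\]
Both terms on the right are nonnegative. Averaging over the cosets of a subspace $U$ gives the first inequality below, and the bound $e^u-1\le2u$ on $[0,\frac54]$ gives the second:
\begin{align}
H(U)&\ge\delta\,(\codim U-4\zeta D),\label{eq:slope}\\
\theta(P)-\theta&\le\frac{2\theta}\Lambda\Big(\log\frac1{\mu(P)}+4\zeta\delta D\Big)\qquad\text{if }\mu(P)\ge q^{-\Lambda}.\label{eq:gap}
\end{align}

\paragraph{The collisions of a functional.}
For an unerased $v$, choose a subspace $N\subseteq V\cap\ker v$ to minimize $\ln|T/N|+\zeta\dim N/D$, and put $m=m_v=\codim N$. Then
\begin{gather}
|T/N|\le e^\zeta|v(T)|\le2\ell,\label{eq:N1}\\
U\subseteq N\ \text{ and }\ |T/U|\le(1+\zeta^2)|T/N|\quad\Longrightarrow\quad\codim U\le m+\zeta D.\label{eq:N2}
\end{gather}
By \eqref{eq:N1}, $N^\lambda$ is thin. So it is $\lambda$-closed, and it contains $W^\lambda$. For $x\in T$ define the \emph{discount}
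\[
a_\lambda(x)=\log\frac{|T/N|}{|(T\cap(x+N^\lambda))/N|}\in[0,1].
\]
By Gibbs' inequality, $\E\,a_\lambda(X)\ge H(N^\lambda)$. Since $H(N)\le1$, we have $f_N(\lambda_{\max})\ge m-\zeta D$, while $f_N(\delta)\le4\zeta D$ by \eqref{eq:slope}. Summing \eqref{eq:tele} therefore gives
\begin{equation}\label{eq:suma}
\sum_\lambda\E\,a_\lambda(X)/\lambda\ \ge\ m-5\zeta D.
\end{equation}
Call an unerased $v$ \emph{cheap} if
\[
\sum_\lambda\E\big[a_\lambda(X)\one_{X\text{ is $\lambda$-light}}\big]/\lambda\ \ge\ m/2+\zeta D,
\]
and \emph{costly} otherwise. The next lemma says that only costly functionals pay the surcharge $m$.

\begin{lemma}\label{lem:guess}
There is a distribution $\cQ$ on the linear functionals on $V$ such that, for every $v$,
\[
\log\frac1{\cQ(v|_V)}\le D\sigma_v(T)+\frac{\eps D}2+m_v\one_{v\text{ is costly}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:proj}, assuming Lemma~\ref{lem:guess}]
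Let $P_\lambda(x)=T\cap(x+W^\lambda)$. The difference $\sigma_v(T)-\sigma_v(P_\lambda(x))$ is nonnegative for every $v$. For unerased $v$, it is at least $a_\lambda(x)-2\zeta\delta D$, by \eqref{eq:N1} and because $W^\lambda\subseteq N^\lambda$. For costly $v$, the heavy points contribute at least $m_v/2-6\zeta D$ to \eqref{eq:suma}. Using \eqref{eq:gap} and then \eqref{eq:sumH}, we obtain
\begin{align*}
\E_v\big[(m_v/2-8\zeta D)\one_{v\text{ is costly}}\big]
&\le\sum_\lambda\frac1\lambda\,\E\big[(\theta(P_\lambda(X))-\theta)\one_{X\text{ is $\lambda$-heavy}}\big]\\
&\le\frac{2\theta}\Lambda\sum_\lambda\frac{H(W^\lambda)+4\zeta\delta D}\lambda\ \le\ \frac{6\theta D}\Lambda.
\end{align*}
Since $\theta\ge\eps$, it follows that $\E[m_v\one_{v\text{ is costly}}]\le\theta D/4$. By Gibbs' inequality and Lemma~\ref{lem:guess},
\[
H(v|_V)\le(\beta-\theta)D+\eps D/2+\theta D/4<\beta D.\qedhere
\]
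\end{proof}

\subsection{Proof of Lemma~\ref{lem:guess}}

For $S\subseteq T$ and subspaces $U\subseteq U'$, put
\[
H_S(U\mid U')=\sum_{x\in S}\mu(x)\log\frac{\mu(S\cap(x+U'))}{\mu(S\cap(x+U))}.
\]
This is $\mu(S)$ times $H(X_S+U\mid X_S+U')$, where $X_S$ is uniform on $S$. Conditional entropy is concave and nonnegative, so $H_S$ can only increase when $S$ grows.

For unerased $v$, put $b=|v(T)|\,q^{\eps/10}$. The following lemma produces collisions whose closures remove a substantial amount of entropy.

\begin{lemma}\label{lem:process}
Let $v$ be unerased, let $\lambda>\zeta/D$ be a scale, and let $T_0$ be a set of $\lambda$-light points with $\kappa=\mu(T_0)\ge\eps^3\lambda D$. There is a random sequence $y_1,\dots,y_{n_1}\in N$, where $n_1$ is a stopping time, with the following properties. Put $W_0=W^\lambda$ and $W_j=\cl_\lambda(W_{j-1}+\spn{y_j})$.
\begin{enumerate}
\item[(a)] We have $y_j\notin W_{j-1}$. Given the past, the law of $y_j$ is at most $b$ times the law of the difference of two independent samples from $\mu$.
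\item[(b)] The sum $\Gamma=\sum_jH_{T_0}(W_{j-1}+\spn{y_j}\mid W_j)$ satisfies $\E\,\Gamma\ge w\kappa/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:guess}, assuming Lemma~\ref{lem:process}]
Let $\cQ$ be the output distribution of the following \emph{guesser}, which does not know $v$. It picks a scale $\lambda>\zeta/D$ and numbers $n_1,n_2,n_3\in\{0,\dots,D\}$ uniformly. There are at most $q^{\eps D/10}$ such choices. It then runs three phases, skipping any step that is impossible.
\begin{enumerate}
\item Sample $n_1$ differences of pairs of independent points from $\mu$. Let $U$ be their span, and fix $W=\cl_\lambda(U)$.
\item Repeat $n_2$ times: sample $x\sim\mu$, choose two distinct elements of $(T\cap(x+W))/U$ uniformly, and add their difference to $U$.
\item Repeat $n_3$ times: choose two distinct elements of $T/U$ uniformly, and add their difference to $U$.
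\end{enumerate}
Finally, it outputs a uniformly random functional that vanishes on $U$.

We compare the guesser with an \emph{informed} run, which knows $v$ and decides from its past when to end each phase. Every informed step keeps $U\subseteq N$ and increases $\dim U$, so there are at most $D$ steps. We use one elementary fact. If $s'\ge(1+\eta)s$ objects are divided into at most $s$ classes, where $0<\eta\le1$, then a uniform pair of distinct objects lies in one class with probability at least $1/s-1/s'\ge\eta/(2s)$.

\emph{Erased and costly functionals.} For erased $v$, the choice $n_1=n_2=n_3=0$ gives the bound.

For costly $v$, the informed run skips phases 1 and 2. In phase 3 it continues while $|T/U|>(1+\zeta^2)|T/N|$, and conditions each difference to lie in $N$. This event has probability at least $\zeta^2/(2|T/N|)\ge1/b$. At the end, $\codim U\le m+\zeta D$ by \eqref{eq:N2}. Summing over informed transcripts gives $\cQ(v|_V)\ge q^{-\eps D/10}\,b^{-D}q^{-m-\zeta D}$, as required.

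\emph{Cheap functionals.} There is a scale $\lambda>\zeta/D$ with
\[
A:=\E\big[a_\lambda(X)\one_{X\text{ is $\lambda$-light}}\big]\ge\frac{\lambda(m+\zeta D)}{12k}\ge\frac{\zeta^2}{12k}.
\]
We have $\int_{A/2}^1\Pr[X\text{ is $\lambda$-light},\ a_\lambda(X)\ge a]\,da\ge A/2$ and $\ln(2/A)\le5k$. So for some $a\in(0,1]$, the set $T_0$ of $\lambda$-light points with $a_\lambda(x)\ge a$ has measure $\kappa$ satisfying
\begin{equation}\label{eq:akappa}
a\kappa\ge\frac{\lambda(m+\zeta D)}{120k^2}.
\end{equation}
In particular, $\kappa\ge\eps^3\lambda D\ge\eps^5$.

In phase 1 the informed run uses Lemma~\ref{lem:process}. Then $W=W_{n_1}\subseteq N^\lambda$, because $N^\lambda$ is $\lambda$-closed. Hence every coset $c$ of $W$ that meets $T_0$ has $|(T\cap c)/N|\le s$, where $s=|T/N|q^{-a}$. Call such a coset \emph{ripe} if $|(T\cap c)/U|\ge2s$.

Phase 2 continues while the ripe cosets have total measure at least $\eps^6$. Each step is conditioned on $x$ lying in a ripe coset and on the difference lying in $N$. This event has probability at least $\eps^6/(2s)\ge q^a/b$. Phase 3 is as before. Summing over informed transcripts now gives
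\begin{equation}\label{eq:Q}
\cQ(v|_V)\ge|v(T)|^{-D}\,q^{-m-\eps D/4}\;\E\,q^{an_2}.
\end{equation}

It remains to show that phase 2 is long. Let $U\subseteq W$ be the subspace at the end of that phase, so that $\dim U=n_1+n_2$. The stopping rule gives
\begin{equation}\label{eq:end2}
H_{T_0}(U\mid W)\le\kappa\log(4\ell)+\eps^6\log|T|\le2\kappa.
\end{equation}
Let $V_j=W_{j-1}+(U\cap W_j)$, and let
\[
b_j=\dim(V_j/W_{j-1})=\dim(U\cap W_j)-\dim(U\cap W_{j-1})\ge1.
\]
Then $\sum_j(b_j-1)\le n_2$. Split the $j$th term of $\Gamma$ as
\[
H_{T_0}(W_{j-1}+\spn{y_j}\mid V_j)+H_{T_0}(V_j\mid W_j).
\]
The first summand vanishes if $b_j=1$. Otherwise it is at most $H_T(W_{j-1}\mid V_j)\le\lambda b_j\le2\lambda(b_j-1)$, by the stability of $W_{j-1}$. Since $V_j=(W_{j-1}+U)\cap W_j$, submodularity bounds the second summand by $H_{T_0}(W_{j-1}+U\mid W_j+U)$. These last terms telescope to at most $H_{T_0}(U\mid W)$. With \eqref{eq:end2}, we conclude that
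\[
\Gamma\le2\lambda n_2+2\kappa.
\]

We always have $\Gamma\le\log|T|\le1/\eps$. So Lemma~\ref{lem:process}(b) shows that $\Gamma\ge w\kappa/8$ with probability at least $\eps^6$. On this event $n_2\ge w\kappa/(20\lambda)$, and hence $an_2\ge m$ by \eqref{eq:akappa} and the choice of $w$. Substituting in \eqref{eq:Q} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:process}}\label{sec:process}

The characteristic enters through the next lemma. It shows that a well-spread random direction carries little entropy, provided that such directions form long chains of thin subspaces.

\begin{lemma}\label{lem:lines}
Let $Q\ge q^{10}$ and $M>0$. Let $X$ be a random vector in a space $V$, supported in a set $S$ with $|S|\le QM$, and taking each value with probability at most $Q/M$. Let $(W_j,y_j)_{j=1}^n$ be a random sequence, independent of $X$, with $1\le n\le q^2$. Assume that $y_j\notin W_j$, that $W_j+\spn{y_j}\subseteq W_{j+1}$ for $j<n$, and that every line in $V/W_j$ contains at most $2\ell$ points of $S/W_j$. Let $Y$ be independent of $X$, with
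\[
\Pr[Y=y]=\frac{\E\,|\{j:y_j=y\}|}{\E\,n},
\]
and assume that these probabilities are at most $Q/M$. Then
\[
H(X\mid Y,\,X+\spn Y)=O(\log Q)/\E\,n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:process}, assuming Lemma~\ref{lem:lines}]
Note that $\kappa\ge\eps^5$. Put $t=8|T/N|/\kappa^2$, so that $t\le b\le q^2$. For $S\subseteq T_0$, let $\omega_S(y)$ be the probability that two independent samples from $\mu$ both lie in $S$ and have difference $y$. For a $\lambda$-closed $W$, a \emph{move} at $(W,S)$ is a probability distribution $\nu$ on $N\setminus W$ with $\nu\le t\,\omega_S$. Define $\cR(W,S)=0$ if there is no move, and otherwise define recursively
\[
\cR(W,S)=1+\max_\nu\ \E_{y\sim\nu}\,\cR\big(\cl_\lambda(W+\spn y),S\big).
\]
This is the largest expected number of successive moves, with $S$ held fixed. It can only decrease when $S$ shrinks.

If $\cR(W,S)>0$, let $\nu^*(y)$ be the expected number of times that $y$ is drawn in an optimal run, divided by $\cR(W,S)$. This is a mixture of moves at subspaces containing $W$. So $\nu^*$ is itself a move at $(W,S)$.

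\emph{The process.} The state is a triple $(W,S,h)$ such that
\[
z(x):=\log\frac1{\mu(S\cap(x+W))}-h\ \ge\ 0\qquad\text{for all }x\in S.
\]
We start from $(W^\lambda,T_0,\Lambda-2w)$, where $z\ge2w$. We stop when $\mu(S)<\kappa/2$ or $h<3$.

Before we stop, $\omega_S(N)\ge\mu(S)^2/|T/N|\ge2/t$, while each coset of $W$ has $\omega_S$-mass at most $q^{-h}\le1/t$. So a move exists, and every move gives each coset of $W$ probability at most $q^{2-h}$.

Let $r=\kappa/\lambda$ and $\cR=\cR(W,S)$. In one step we draw $y\sim\nu^*$ and put
\[
W'=\cl_\lambda(W+\spn y),\qquad h'=h-\Delta,\qquad\text{where }\Delta=\frac{C_1w}{\cR+r}.
\]
We obtain $S'$ from $S$ by deleting each coset of $W'$ on which the new value of $z$ is negative. This does not change $z$ on the other cosets. Property (a) holds by construction.

Since $\nu^*$ is a move, $\cR'=\cR(W',S')$ satisfies $\E\,\cR'\le\cR-1$. This has two consequences. First, the expected number of steps taken with $\cR<r$ is at most $r$. Second, $\E\ln(\cR'+r)\le\ln(\cR+r)-1/(\cR+r)$, and therefore
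\begin{equation}\label{eq:drift}
\E\sum\Delta\le C_1w\ln(1+D/r)\le4C_1wk.
\end{equation}
By Markov's inequality and the choice of $\Lambda$, the process ends with $\mu(S)<\kappa/2$ with probability at least $0.99$.

\emph{A potential.} Let $g(z)=\min(1,e^{w-z})$ and $\psi(z)=\int_z^\infty g$. Then $\psi$ is decreasing and $1$-Lipschitz, and $\psi(0)=w+1$. Put
\[
\Phi=\sum_{x\in S}\mu(x)\psi(z(x))+(w+1)\,\mu(T_0\setminus S).
\]
Initially $\Phi\le\kappa$, and at the end $\E\,\Phi\ge0.49\,w\kappa$. Deletions do not increase $\Phi$. For one step, put
\[
l(x)=\log\frac{\mu(S\cap(x+W+\spn y))}{\mu(S\cap(x+W))},\qquad
\Xi=\sum_{x\in S}\mu(x)\big[\psi(z(x)+\Delta-l(x))-\psi(z(x))\big].
\]
Since $\psi$ is $1$-Lipschitz, the step increases $\Phi$ by at most $\Xi+H_{T_0}(W+\spn y\mid W')$. By stability we always have $\Xi\le H_S(W\mid W+\spn y)\le\lambda$. We claim that
\begin{equation}\label{eq:Xi}
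\E_y\,\Xi\le\Delta e^{-w}\kappa+O(q^{-5})\qquad\text{when }\cR\ge r.
\end{equation}
There are at most $D\le q^2$ steps. So the claim and \eqref{eq:drift} bound the expected sum of all the terms $\Xi$ by $\lambda r+\kappa=2\kappa$. Hence $\E\,\Gamma\ge0.49\,w\kappa-3\kappa$, which gives (b).

\emph{Proof of \eqref{eq:Xi}.} A line has $q$ points, so the points with $l(x)>6$ contribute at most $6q^{-5}$ to $\Xi$. If $\Delta\ge6$, the other points contribute nothing positive, and we are done. If $\Delta<6$, then, since $\ln g$ is $1$-Lipschitz,
\begin{equation}\label{eq:Xi2}
\Xi\le\sum_{x\in S}\mu(x)\,g(z(x))\big(e^6l(x)-e^{-6}\Delta\big)+6q^{-5}.
\end{equation}

For $u\ge w$, let $S_u=\{x\in S:z(x)<u\}$. If $x\in S_u$, the part of $S\cap(x+W+\spn y)$ outside $S_{u+6}$ has measure at most $q^{-5}\mu(S\cap(x+W))$. Therefore
\[
\sum_{x\in S_u}\mu(x)\,l(x)\le H_{S_{u+6}}(W\mid W+\spn y)+q^{-5}.
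\]
If $\mu(S_{u+6})<q^{-5}$, the right side is at most $2q^{-5}$. Otherwise we apply Lemma~\ref{lem:lines} in $V/W$ to a uniform point of $S_{u+6}$, with $M=q^h$ and $Q=q^{u+6}$. This point takes at most $q^{h+u+6}$ values modulo $W$, each with probability at most $q^{5-h}$. For the sequence we take the optimal run that defines $\nu^*$. Its subspaces are thin and its expected length is $\cR$. In both cases,
\[
\E_y\sum_{x\in S_u}\mu(x)\,l(x)\le O(u/\cR)\,\mu(S_{u+6})+2q^{-5}.
\]
Now $g(z)=\int_w^\infty e^{w-u}\one_{z<u}\,du$. Integrating over $u$ gives
\[
\E_y\sum_{x\in S}\mu(x)\,g(z(x))\,l(x)\le\frac{O(1)}\cR\sum_{x\in S}\mu(x)\max(w,z(x))\,g(z(x))+2q^{-5}.
\]
Finally, $\max(w,z)\,g(z)\le2w\,(g(z)+e^{-w})$, and $\Delta\ge C_1w/(2\cR)$ when $\cR\ge r$. So \eqref{eq:Xi2} implies \eqref{eq:Xi} if $C_1$ is large enough in terms of $\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lines}}

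In this subsection and the appendix, entropies are in nats. We need the following one-dimensional sum-product estimate, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:scalar}
Let $p$ be large in terms of $\gamma$. Let $\pi$ be a distribution on $\F_q$ supported on at most $2p^{1-\gamma}$ points, and let $\cA\subseteq\F_q^*$ be nonempty. Then
\[
\min\big(H(\pi),\ \ln(|\cA|+2)\big)=O\big(\E_{a\in\cA}\,d(\pi,a\pi)\big).
\]
\end{lemma}

\paragraph{Step 1: long lines give approximate dilation invariance.}
Apply the Balog--Szemer\'edi--Gowers theorem repeatedly, until the energy of the remainder is at most $Q^{-20}M^3$. This gives a partition $S=A_0\cup A_1\cup\dots\cup A_J$ with $\mathsf E(A_0)\le Q^{-20}M^3$ and
\[
|A_i|\ge Q^{-O(1)}M,\qquad|A_i-A_i|\le Q^{O(1)}M\qquad(i\ge1).
\]
In particular $J\le Q^{O(1)}$. Let $Z$ be the index of the part that contains $X$. We exclude two events, each of probability at most $Q^{-2}$.

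The first event is that, for some $a\ne0$, we have $X+aY\in S$ and one of $X$, $X+aY$ lies in $A_0$. By Cauchy--Schwarz, its probability is at most
\[
2q\,(Q/M)^{3/2}\big(\mathsf E(S)\,\mathsf E(A_0)\big)^{1/4}\le2q\,Q^{-11/4}\le Q^{-2}.
\]

For $i,j\ge1$ and $t\in\F_q\setminus\{0,1\}$, call $(i,j,t)$ \emph{popular} if $(1-t)x+tx'\in S$ for at least $M^2/(Q^5J^2)$ pairs $(x,x')\in A_i\times A_j$. The second event is that $X\in A_i$, $X+aY\in A_j$ and $X+taY\in S$ for some $a\ne0$ and some unpopular $(i,j,t)$. By a union bound, its probability is at most $q^2Q^{-3}\le Q^{-2}$.

If $(i,j,t)$ is popular, then for some $s\in S$ the sets $(1-t)A_i$ and $s-tA_j$ share at least $Q^{-O(1)}M$ points. Ruzsa's triangle inequality, with this intersection as the middle set, gives $|uA_i+A_j|\le Q^{O(1)}M$ for the dilation factor $u=(1-t)/t$. For two such factors $u,u'$, a second application gives $|uA_i-u'A_i|\le Q^{O(1)}M$. Accordingly, for a large absolute constant $C_2$, put
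\[
\cA_i=\{a\in\F_q^*:|A_i-aA_i|\le Q^{C_2}M\}\ni1,\qquad n_i=|\cA_i|+2.
\]
Outside the two events, if $Z\ne0$, then the line $X+\spn Y$ contains at most $n_Z$ points of $S$. Indeed, fix a second point $X+aY$ of $S$. The further points of $S$ on the line give distinct factors $u$, and their ratios to any one of them lie in $\cA_Z$.

We next remove the part $A_0$. With probability at most $Q^{-2}$, we have $Z=0$ while the line contains a second point of $S$. It follows that
\[
H(X\mid Y,X+\spn Y)\le Q^{-1}+\Pr[Z\ne0]\;H(X\mid Y,X+\spn Y,\,Z\ne0).
\]
Since $\E\,n\le q^2$, we are done if $\Pr[Z\ne0]\le Q^{-1}$. Otherwise we condition $X$ on $Z\ne0$. Now $X$ takes each value with probability at most $Q^2/M$, and
\begin{equation}\label{eq:long}
\Pr\big[\,|S\cap(X+\spn Y)|>n_Z\,\big]\le2Q^{-1}.
\end{equation}
Let $X_i$ be $X$ conditioned on $Z=i$. Since $H(Z)=O(\ln Q)$, we have $H(X\mid Z)\ge\ln M-O(\ln Q)$. Hence
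\begin{equation}\label{eq:dist}
\E_Z\max_{a\in\cA_Z}d(X_Z,aX_Z)=O(\ln Q).
\end{equation}

\paragraph{Step 2: summing along the chain.}
Fix an outcome of the sequence $(W_j,y_j)$. Let $\bline_j=X+W_j+\spn{y_j}$. Let $\xi_j$ be the value at $X$ of a linear functional that vanishes on $W_j$ but not at $y_j$. Let $\pi_j$ be the law of $\xi_j$ given $(\bline_j,Z)$. It is supported on at most $2\ell$ points.

Condition on $Z=i$, and let $X'$ be an independent copy of $X_i$, with corresponding laws $\pi_j'$. Expand $H(X_i-aX')$ by the chain rule along the subspaces $W_1\subseteq W_1+\spn{y_1}\subseteq W_2\subseteq\cdots$. In each term, condition further on the cosets of both $X_i$ and $X'$ modulo the larger subspace. Since Ruzsa distances are nonnegative, this gives, as in \cite[Proposition 1.4]{GMT},
\[
\sum_j\E\,d(\pi_j,a\pi_j')\le d(X_i,aX_i)\qquad(a\ne0).
\]
Also $d(\pi_j,a\pi_j)\le d(\pi_j,a\pi_j')+d(\pi_j',\pi_j)$. Put
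\[
G_j=\E\min\big(H(\pi_j),\ln n_Z\big),\qquad I_j=I(\xi_j;Z\mid\bline_j).
\]
Lemma~\ref{lem:scalar} and \eqref{eq:dist} give the first bound below, and the chain rule gives the second:
\begin{equation}\label{eq:GI}
\sum_jG_j=O(\ln Q),\qquad\sum_jI_j\le H(Z)=O(\ln Q).
\end{equation}

\paragraph{Step 3: returning to lines in $V$.}
Fix $j$, drop it from the notation, and let $\sline=X+\spn{y_j}$. This line determines $\bline$, and $H(X\mid\sline)=H(\xi\mid\sline)$. We will show that
\begin{equation}\label{eq:line}
H(X\mid\sline)\le O(G+I)+\Pr[\,|S\cap\sline|>n_Z\,]\ln q.
\end{equation}
Let $\chi$ be the indicator of $H(\pi)\ge\ln n_Z$, which is a function of $(\bline,Z)$. Then
\[
H(\xi\mid\sline)=H(\xi\mid\sline,\chi)+I(\xi;\chi\mid\sline).
\]
In the first term, the case $\chi=1$ contributes at most $\E[\chi\ln|S\cap\sline|]$. The case $\chi=0$ contributes at most
\[
\Pr[\chi=0]\,H(\xi\mid\bline,\chi=0)\le\E[(1-\chi)H(\pi)]+I.
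\]
So the first term is at most $G+I+\Pr[\,|S\cap\sline|>n_Z\,]\ln q$.

For the second term, let $\tau$ denote one minus the largest atom of a distribution, and let $\varphi(\tau)=\tau\ln(2e/\tau)$. By first revealing whether $\xi$ takes its most likely value, we see that its mutual information with any bit is at most $\varphi(\tau)$. Now $\tau$ is a concave function of the distribution, and $\varphi$ is concave and increasing on $[0,1]$. Hence
\[
I(\xi;\chi\mid\sline)\le\E\,\varphi(\tau(\xi\mid\sline))\le\E\,\varphi(\tau(\xi\mid\bline)).
\]
For each $\bline$, choose a set of values of $\xi$ whose indicator $\chi'$ has entropy $\Omega(\varphi(\tau))$. If $\tau\le2/3$, take the most likely value. Otherwise take any set of probability between $1/3$ and $2/3$. Then
\[
\E\,\varphi(\tau(\xi\mid\bline))=O\big(H(\chi'\mid\bline)\big),\qquad H(\chi'\mid\bline)\le H(\chi'\mid\bline,Z)+I\le G+I.
\]
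This proves \eqref{eq:line}.

Sum \eqref{eq:line} over $j$ and average over the sequence. By \eqref{eq:GI}, \eqref{eq:long} and the definition of $Y$,
\[
\E\,n\cdot H(X\mid Y,X+\spn Y)\le O(\ln Q)+2q^2Q^{-1}\ln q=O(\ln Q).
\]
This completes the proof of Lemma~\ref{lem:lines}. \qed

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}\label{app}

Put $g=\E_{a\in\cA}\,d(\pi,a\pi)$. By the triangle inequality, $d(\pi,\pi)\le2g$.

Suppose first that $2g\le c_0$. Theorem~\ref{thm:gmt}(b) gives an additive subgroup $G$ with
\[
\big|H(\pi)-\ln|G|\big|\le48g\le24c_0.
\]
A nonzero subgroup has at least $p$ elements, while $H(\pi)\le(1-\gamma)\ln p+\ln2$. So for large $p$ we have $G=0$, and then $H(\pi)\le48g$.

Now suppose that $2g>c_0$. Write $A\lesssim B$ for $A\le e^{O(g)}B$, with an absolute implied constant. Since $H(\pi)\le\ln p$, we may assume that $g\le c'\gamma\ln p$ for a small absolute constant $c'>0$.

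Theorem~\ref{thm:gmt}(a) gives a set $S$ with $d(U_S,\pi)=O(g)$ such that $P=S-S$ satisfies $|P|\lesssim|S|$. In particular $e^{H(\pi)}\lesssim|S|\lesssim p^{1-\gamma}$. By the Pl\"unnecke--Ruzsa inequality, $|P+P|\lesssim|S|$.

At least half of the $a\in\cA$ have $d(\pi,a\pi)\le2g$, and hence $d(U_S,aU_S)=O(g)$. For such an $a$, the difference of independent uniform elements of $S$ and $aS$ has entropy at most $\ln|S|+O(g)$. So it takes some value $t_a$ with probability $\gtrsim1/|S|$. The set $S_a=\{s\in S:as+t_a\in S\}$ then has size $\gtrsim|S|$, and $a(S_a-S_a)\subseteq P$. Thus $ay+z\in P+P$ for $\gtrsim|S|^2$ pairs $(y,z)\in P^2$.

Let $\cA'$ consist of $\min(\lceil|\cA|/2\rceil,|S|,\lfloor p^\gamma\rfloor)$ such elements $a$. Apply Theorem~\ref{thm:sdz} to the points $\cA'\times(P+P)$ and the $|P|^2$ lines $a\mapsto ay+z$ with $y,z\in P$. Its hypotheses hold, because $|\cA'|\le|P|\le|P+P|\le|P|^2$ and $|\cA'||P|^2\lesssim p^{2-\gamma}$, with $c'$ small and $p$ large. We obtain
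\[
|\cA'|\,|S|^2\lesssim|\cA'|^{3/4}|S|^2,
\]
so $\ln|\cA'|=O(g)$. If $|\cA'|=\lceil|\cA|/2\rceil$, this gives $\ln(|\cA|+2)=O(g)$. In the other two cases it gives $H(\pi)=O(g)$. \qed

\end{document}
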